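# WHICH ACTIVATIONS ARE EQUALLY EFFICIENT? ON THE SIZE OF PIECEWISE RATIONAL GRAPH NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Activation functions can be compared by the number of parameters that a Graph Neural Network (GNN) needs to express a query on graphs of degree at most $\Delta$. We make this comparison for sum aggregation and unrestricted real weights, calling a size *efficient* if it is polylogarithmic in $\Delta$. We first prove that any one non-polynomial rational activation simulates every piecewise rational activation, with the same number of iterations and size polynomial in the original size and $\log\Delta$. We then show that, for each fixed number $T\ge3$ of iterations, the rational and the continuous piecewise rational activations form exactly four classes, represented by $x$, ReLU, $x^2$ and $1/x$. The classes of ReLU and $x^2$ are incomparable: each efficiently expresses a query that costs the other $\Delta^{\Omega(1)}$ parameters. Sigmoid, tanh, softplus, SiLU and GELU lie strictly above all four. They express in constant size a query that costs every piecewise rational activation $\Delta^{\Omega(1)}$ parameters. On undirected graphs these lower bounds concern networks with at most $T$ iterations. On directed graphs they hold for any number of iterations.

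## 1 INTRODUCTION

The choice of activation changes what a GNN can express. ReLU GNNs express every query of the logic GC2 *uniformly*, that is, with a size independent of the input graph (Barceló et al., 2020). Sigmoid GNNs do not, but they express GC2 on graphs of degree at most $\Delta$ with a size that grows very slowly in $\Delta$. This led Khalife & Tonelli-Cueto (2025) to propose *efficient* expressivity as a less restrictive standard. For feedforward networks, rational activations are known to be particularly economical (Telgarsky, 2017; Boullé et al., 2020; Tang & Townsend, 2026). Anonymous (2027) ask whether that advantage transfers to GNNs, and whether all efficient activations are equally expressive. They prove uniform impossibility results for polynomial GNNs and for several classes of rational GNNs, and leave the cost in parameters open. This article determines which piecewise rational activations can replace one another at a small cost.

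Earlier comparisons are of two kinds. The first separates activations when the size is a constant. Examples are the separation of ReLU from truncated ReLU (Barceló et al., 2026), and of piecewise polynomial activations from the sigmoid (Khalife & Basu, 2026). Such results leave open whether a slightly larger network closes the gap. The second kind is quantitative. Grohe (2023) bounds polynomial-weight, bounded-depth GNNs with many different activations by a single logic. Aamand et al. (2022) give logarithmic lower bounds for simulating color refinement. Loukas (2020) obtains polynomial lower bounds by limiting the number of bits in a message, an argument that ignores the activation and does not apply to exact real numbers. We prove lower bounds polynomial in $\Delta$ that allow exact real numbers and distinguish between activations.

**Main contributions.** Throughout, aggregation is summation and weights are arbitrary reals.

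1. A GNN of size $S$ with any piecewise rational activation can be replaced, on graphs of degree at most $\Delta$, by a GNN of size $\mathrm{poly}(S,\log\Delta)$ with any non-polynomial rational activation. The number of iterations is unchanged (Theorem 3.1).
2. For every $T\ge3$, some query has ReLU GNNs with $T$ iterations and size $O(\log\Delta)$, but needs size $\Delta^{\Omega(1)}$ with polynomial activations (Theorem 3.2).
3. Another query has sigmoid GNNs with $T$ iterations and constant size, but needs size $\Delta^{\Omega(1)}$ with every piecewise rational activation (Theorem 3.3).
4. For every fixed $T\ge3$, the rational and the continuous piecewise rational activations yield exactly four classes of efficiently expressible queries (Theorem 3.5).

The lower bounds in items 2 and 3 allow at most $T$ iterations on undirected graphs, and any number on directed graphs. We also settle the parameter cost of GC2 for polynomial GNNs, left open by Anonymous (2027): it is $\Theta(\log\Delta)$ in the worst case (Proposition 3.6).

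For a fixed number of iterations, the advantage of rational activations therefore does transfer to GNNs. They are never much worse than ReLU or a polynomial, and can be exponentially better than either.

Section 2 gives the definitions, Section 3 the results, and Section 4 the ideas of the proofs. Section 5 discusses open questions. Full proofs are in Appendices A–D.

## 2 PRELIMINARIES

### 2.1 Graph Neural Networks

Graphs are finite, and each vertex has one of $\ell\ge4$ colors, among them red, blue, white and black. We treat two settings: undirected graphs, and directed graphs, where $N(v)$ denotes the out-neighbors of $v$. In both, $\deg v=|N(v)|$, and $\mathcal G_\Delta$ is the class of graphs with all degrees at most $\Delta\ge2$. Statements hold in both settings unless we say otherwise. Logarithms are in base 2.

**Definition 2.1.** A *$\sigma$-network* alternates affine maps with coordinatewise applications of a non-constant function $\sigma$. A *$\sigma$-GNN* with $T$ iterations starts from the one-hot encoding $\xi^0(v)$ of the color and computes

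$$\xi^{t+1}(v)=\mathsf{comb}_t\Big(\xi^t(v),\sum_{w\in N(v)}\xi^t(w)\Big),\qquad 0\le t<T,$$

where each $\mathsf{comb}_t$ is a $\sigma$-network and $\xi^T(v)$ is a scalar. Its *size* is the total number of entries in all weight matrices and bias vectors. If $\sigma$ has poles, they must be avoided on the graphs considered.

Neither the depth of $\mathsf{comb}_t$ nor the magnitude of the weights is restricted.

**Definition 2.2.** An activation is *piecewise rational* if its domain is a finite union of intervals, possibly single points, on each of which it is a rational function. It is *regular* if it is a single rational function or is continuous on $\mathbb R$. A regular activation has exactly one of four *types*:

- *affine*;
- *piecewise affine* and not affine, such as ReLU or clipped ReLU;
- *polynomial* of degree at least two;
- *full*, meaning none of the above.

All non-polynomial rational functions are full, as are softsign, hard-swish and $\mathrm{ReLU}^2$.

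A continuous function on an open set is a *$\sigma$-limit* if it is a locally uniform limit of $\sigma$-networks of bounded size. We say that $\sigma$ has *exponential type* if $\exp$ is a $\sigma$-limit. For sigmoid, softplus and SiLU, $\sigma(x-L)/\sigma(-L)\to e^x$ as $L\to\infty$. For GELU, $\sigma(x/L-L)/\sigma(-L)\to e^x$. These activations thus have exponential type, and so does tanh, which is a rescaled sigmoid.

### 2.2 Efficient expressivity

**Definition 2.3.** A GNN *expresses* a unary query $Q$ on $\mathcal G_\Delta$ if, on every graph of $\mathcal G_\Delta$, its output is positive where $Q$ holds and negative elsewhere. The class $\mathrm{Eff}_T(\sigma)$ consists of the queries that, for all large $\Delta$, are expressed on $\mathcal G_\Delta$ by a $\sigma$-GNN with $T$ iterations and size $(\log\Delta)^{O(1)}$.

Every neuron takes finitely many values on $\mathcal G_\Delta$. After rescaling the last affine map, this definition therefore agrees with the usual one, which requires outputs at least $1-\epsilon$ or at most $\epsilon$.

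## 3 MAIN RESULTS

Fix $T\ge3$. Implied constants may depend on $T$ and on the activations. For a vertex $y$, record the degrees of its red and blue neighbors in two polynomials:

$$r_y(X)=\sum_{z\in N(y)\text{ red}}X^{\deg z},\qquad b_y(X)=\sum_{z\in N(y)\text{ blue}}X^{\deg z}.$$

Write $f<g$ if $g-f$ has a positive leading coefficient. Let $Y(v)$ be the set of white endpoints of walks of length $T-2$ from $v$. For $T=3$ these are the white neighbors of $v$. We use three queries, none of which depends on $\Delta$:

- $Q_{\ne}(v)$: every $y\in Y(v)$ satisfies $r_y\ne b_y$.
- $Q_{\rm sq}(v)$: every $y\in Y(v)$ satisfies $b_y=r_y^2$.
- $Q_{\max}(v)$: $Y(v)$ is nonempty and $\max_{y\in Y(v)}r_y>\max_{y\in Y(v)}b_y$.

Our lower bounds for these queries assume the following.

> **(∗)** Either the graphs are undirected and the GNN has at most $T$ iterations, or the graphs are directed and the number of iterations is arbitrary.

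**Table 1:** Size needed on $\mathcal G_\Delta$. Upper bounds use $T$ iterations, and lower bounds assume (∗).

| Type of activation | $Q_{\ne}$ | $Q_{\rm sq}$ | $Q_{\max}$ |
|---|---|---|---|
| Piecewise affine (ReLU) | $\mathrm{polylog}\,\Delta$ | $\Omega(\sqrt\Delta)$ | $\Delta^{\Omega(1)}$ |
| Polynomial | $\Delta^{\Omega(1)}$ | $\mathrm{polylog}\,\Delta$ | $\Delta^{\Omega(1)}$ |
| Full (rational) | $\mathrm{polylog}\,\Delta$ | $\mathrm{polylog}\,\Delta$ | $\Delta^{\Omega(1)}$ |
| Exponential (sigmoid, GELU) | $\mathrm{polylog}\,\Delta$ | $\mathrm{polylog}\,\Delta$ | $O(1)$ |

### 3.1 Positive result: rational activations are complete

**Theorem 3.1 (Simulation).** *Let $\tau$ be piecewise rational, not necessarily continuous, and let $\sigma$ be full or of exponential type. If a $\tau$-GNN of size $S$ expresses a query on $\mathcal G_\Delta$, then so does a $\sigma$-GNN with the same number of iterations and size $O(S^9\log^3\Delta)$.*

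The bound depends neither on the weights of the original network nor on its margin.

### 3.2 Exponential separations

**Theorem 3.2 (Polynomials cannot replace ReLU).** *A ReLU GNN with $T$ iterations and size $O(\log\Delta)$ expresses $Q_{\ne}$ on $\mathcal G_\Delta$. Under (∗), every polynomial activation requires size $\Delta^{\Omega(1)}$.*

**Theorem 3.3 (Rational functions cannot replace the sigmoid).** *For every $\sigma$ of exponential type, a $\sigma$-GNN with $T$ iterations and size $O(1)$ expresses $Q_{\max}$ on $\mathcal G_\Delta$, with weights depending on $\Delta$. Under (∗), every piecewise rational activation requires size $\Delta^{\Omega(1)}$.*

The remaining separation is elementary.

**Proposition 3.4.** *For every polynomial $\sigma$ of degree at least two, $Q_{\rm sq}\in\mathrm{Eff}_T(\sigma)$. Under (∗), every piecewise affine activation requires size $\Omega(\sqrt\Delta)$.*

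### 3.3 The classification

**Theorem 3.5 (Four classes).** *Let $T\ge3$. Two regular activations have the same class $\mathrm{Eff}_T$ if and only if they have the same type. The classes $\mathrm{Eff}_T(\mathrm{ReLU})$ and $\mathrm{Eff}_T(x^2)$ are incomparable, and for every $\sigma$ of exponential type,*

$$\mathrm{Eff}_T(x)\ \subsetneq\ \mathrm{Eff}_T(\mathrm{ReLU}),\ \mathrm{Eff}_T(x^2)\ \subsetneq\ \mathrm{Eff}_T(1/x)\ \subsetneq\ \mathrm{Eff}_T(\sigma).$$

GC2 cannot detect the differences among the non-affine classes. Recall that GC2 is built from colors using Boolean connectives and the quantifiers "at least $N$ neighbors satisfy".

**Proposition 3.6.** *Let $\sigma$ be a polynomial of degree at least two. Every fixed GC2 query is expressed on $\mathcal G_\Delta$ by a $\sigma$-GNN of size $O(\log\Delta)$, with one iteration per level of quantifiers. On undirected graphs, the query "every neighbor has degree at least two" requires size $\Omega(\log\Delta)$, for any number of iterations.*

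## 4 PROOF OVERVIEWS

The types correspond to operations. Piecewise affine activations compare, polynomials multiply, and full activations multiply and either compare or divide. Theorem 3.1 says that, once multiplication is available, comparison and division can replace each other. The difficulty is that real weights can make a comparison arbitrarily close. We first change the weights, preserving every comparison on every graph, so that all nonzero values lie between $2^{-2^K}$ and $2^{2^K}$ in magnitude, with $K=O(S^2\log\Delta)$. A rescaled copy of $2x/(1+x^2)$ takes the square root of such a range while preserving signs. Hence $O(K)$ copies suffice to compute a sign.

Theorems 3.2 and 3.3 need a different argument from those commonly used for GNNs. Counting bits fails, because one real number can encode a whole neighborhood. Comparing the degree of the output with $\Delta$ gives only logarithmic bounds, because a network of size $S$ reaches degree $2^{\Omega(S)}$.

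Both theorems follow from one statement about sums (Lemma C.1). A vertex receives the sum of $k+1$ vectors in $\mathbb R^k$, encoding items from an exponentially long list, and must detect whether a particular item is present. For continuous inputs, Wagstaff et al. (2019) showed that so few dimensions cannot represent the maximum. Our inputs are discrete and their encodings can be very irregular, so continuity has to be recovered.

We recover it by polynomial partitioning, which places the encodings in connected cells. For most choices of $k$ cells, the decision is unchanged when $k$ of the items move continuously inside their cells. Their sum then sweeps out a set of substantial volume. Replacing the last item by a very close one must reverse the decision, so this entire set lies near a hypersurface of bounded degree. The neighborhood of the hypersurface has too little volume to contain it.

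The two theorems exploit different hypotheses of this lemma. It requires the encodings to be polynomial, and ReLU escapes this requirement. It also requires a bound on their magnitude, and exponentials escape that one.

## 5 DISCUSSION

For a fixed number of iterations and up to polylogarithmic size, a regular activation matters only through its ability to compare and to multiply. Non-polynomial rational activations can do both, and exponentiation adds further power. The resulting order differs from the uniform one for GC2, where ReLU is maximal and the sigmoid is not.

The main open question is whether Theorems 3.2 and 3.3 survive on undirected graphs when the weaker network gets additional iterations. A vertex can then question its neighbors adaptively, which our proof does not handle. A second question concerns algebraic activations such as $\sqrt{1+x^2}$. Extending our proof of Theorem 3.1 to simulate them would require strong separation bounds for sums of square roots.

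**Limitations.** We count parameters and assume exact arithmetic. The constructions use very large weights or intermediate values, so they do not predict behavior in floating point or under training. The separating queries were designed for the proofs, and we have not optimized the exponents.

## REFERENCES

A. Aamand, J. Chen, P. Indyk, S. Narayanan, R. Rubinfeld, N. Schiefer, S. Silwal, and T. Wagner. Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks. *NeurIPS*, 2022.

Anonymous. Are all efficient activations equally expressive? On the logic of rational graph neural networks. Submitted to *ICLR*, 2027.

T. Banakh, E. Jabłońska, and W. Jabłoński. The continuity of additive and convex functions which are upper bounded on non-flat continua in $\mathbb R^n$. *Topol. Methods Nonlinear Anal.*, 2019.

P. Barceló, E. Kostylev, M. Monet, J. Pérez, J. Reutter, and J.-P. Silva. The logical expressiveness of graph neural networks. *ICLR*, 2020.

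P. Barceló, F. Geerts, M. Lanzinger, K. Pakhomenko, and J. Van den Bussche. The Boolean power of ReLU. arXiv:2608.12617, 2026.

S. Barone and S. Basu. Refined bounds on the number of connected components of sign conditions on a variety. *Discrete Comput. Geom.*, 2012.

S. Basu and M.-F. Roy. Bounding the radii of balls meeting every connected component of semi-algebraic sets. *J. Symbolic Comput.*, 2010.

R. Beigel, N. Reingold, and D. Spielman. PP is closed under intersection. *J. Comput. Syst. Sci.*, 1995.

N. Boullé, Y. Nakatsukasa, and A. Townsend. Rational neural networks. *NeurIPS*, 2020.

B. DasGupta and G. Schnitger. The power of approximating: a comparison of activation functions. *NIPS*, 1992.

M. Grohe. The descriptive complexity of graph neural networks. arXiv:2303.04613, 2023.

L. Guth and N. Katz. On the Erdős distinct distances problem in the plane. *Ann. of Math.*, 2015.

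F. John. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.

S. Khalife and A. Basu. On the power of graph neural networks and the role of the activation function. *SIAM J. Appl. Algebra Geom.*, 2026.

S. Khalife and J. Tonelli-Cueto. Is uniform expressivity too restrictive? Towards efficient expressivity of GNNs. *ICLR*, 2025.

M. Leshno, V. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.

A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.

W. Maass. Bounds for the computational power and learning complexity of analog neural nets. *SIAM J. Comput.*, 1997.

A. Meiburg. $\exists\mathbb R\subseteq\mathsf{CH}$. arXiv:2610.10514, 2026.

M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

D. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 1964.

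R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 1993.

M. Tang and A. Townsend. Rational neural networks have expressivity advantages. arXiv:2602.12390, 2026.

M. Telgarsky. Neural networks and rational functions. *ICML*, 2017.

E. Wagstaff, F. Fuchs, M. Engelcke, I. Posner, and M. Osborne. On the limitations of representing functions on sets. *ICML*, 2019.

## A ADDITIONAL DEFINITIONS AND TOOLS

We use five published facts. Their constants are absolute.

**(F1)** A nonempty subset of $\mathbb R^p$ defined by equations and weak inequalities, with integer polynomials of degree at most $d\ge2$ and coefficients of at most $b$ bits, contains a point of norm at most $2^{bd^{O(p)}}$ (Basu & Roy, 2010, Theorem 4 and Remark 1).

**(F2)** The sign conditions of $s$ polynomials of degree at most $d$ on $\mathbb R^n$ have at most $O(sd)^n$ connected components in total (Pollack & Roy, 1993).

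**(F3)** If $H\not\equiv0$ has degree at most $d_0$ and $\Pi$ has degree at most $d\ge2d_0$, then $\{H=0,\ \Pi\ne0\}\subseteq\mathbb R^n$ has at most $O(1)^nd_0d^{n-1}$ components (Barone & Basu, 2012, Theorem 1.1).

**(F4)** Given fewer than $\binom{d+k}{k}$ finite subsets of $\mathbb R^k$, some nonzero polynomial of degree at most $d$ is positive on at most half of each set and negative on at most half of each set (polynomial ham sandwich theorem; see Guth & Katz, 2015).

**(F5)** A symmetric convex body in dimension $r$ lies between the balls of radii $r^{-1/2}$ and $1$ of some Euclidean norm (John, 1948).

**Arithmetic GNNs.** Let $\theta(x)=1$ for $x\ge0$ and $\theta(x)=0$ otherwise. In an *arithmetic GNN*, the combination functions are circuits with real constants and gates $+,-,\times,\div,\theta$. No division by zero may occur on $\mathcal G_\Delta$. The size counts all gates, including inputs and constants.

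A piecewise rational GNN of size $S$ is an arithmetic GNN of size $O(S)$. To evaluate a neuron, use $\theta$ to select the numerator and denominator of the active piece, and then divide. A polynomial GNN needs only $+,-,\times$.

**Heights.** An integer polynomial has *height* at most $h$ if its degree is at most $h$ and the absolute values of its coefficients sum to at most $2^h$. A formal fraction has height at most $h$ if its numerator and denominator do. We never cancel common factors. An arithmetic operation on fractions of heights $h_1$ and $h_2$ gives height at most $h_1+h_2+1$.

**Lemma A.1.** *Consider formal fractions of height at most $h\ge2$ in $p\ge1$ variables, whose denominators are nonzero at $w\in\mathbb R^p$. There is a point $w'$ at which they are all defined and have the same signs as at $w$, and at which their nonzero values have magnitude in $[1/M,M]$, where $\log M\le h^{O(p)}$.*

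*Proof.* Introduce a variable $u\ge0$. For each numerator or denominator $f$, impose $f=0$ if $f(w)=0$, and $u\,\mathrm{sign}(f(w))\,f\ge1$ otherwise. There are finitely many such $f$, so $w$ and a large $u$ solve the system. By (F1) it has a solution $(w',u')$ of norm at most $2^{h^{O(p)}}$. The bound on $u'$ bounds the nonzero values $|f(w')|$ from below, and the bound on $w'$ bounds them from above. ∎

## B PROOF OF THEOREM 3.1

Call an arithmetic GNN *$M$-conditioned* if, on $\mathcal G_\Delta$, all gate values have magnitude at most $M$, while divisors, inputs of $\theta$ and the output have magnitude at least $1/M$. Replacing real weights by controlled ones goes back to Maass (1997) for feedforward networks.

**Lemma B.1.** *If an arithmetic GNN of size $S$ expresses $Q$ on $\mathcal G_\Delta$, then so does an $M$-conditioned one of size $O(S)$ with the same number of iterations, where $M=2^{2^K}$ and $K=O(S^2\log\Delta)$.*

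*Proof.* Let $w$ be the vector of constants. On each graph, freeze the outcomes of all $\theta$ gates. Each gate value is then a formal fraction in $w$. Its height is at most $(2\Delta)^{O(S)}$, since an aggregation adds at most $\Delta$ fractions.

Apply Lemma A.1 to these fractions, for all graphs of $\mathcal G_\Delta$ at once. By induction on the gates, the new constants produce the frozen outcomes, so the GNN still expresses $Q$. Its nonzero values have magnitude in $[1/M_0,M_0]$, with $\log\log M_0=O(S^2\log\Delta)$. Finally replace each $\theta(x)$ by $\theta(x+1/(2M_0))$, which changes no outcome, and take $M\ge2M_0$. ∎

**Lemma B.2.** *Suppose an $M$-conditioned GNN of size $S$ expresses $Q$ on $\mathcal G_\Delta$, with $M\ge2$, and let $\eta=(8\Delta M^3)^{-S-1}$. Replace some gates by circuits that approximate them within $\eta$ on all operands within $1/(2M)$ of the true ones. The new GNN also expresses $Q$.*

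*Proof.* If the operands have error at most $e\le1/(2M)$, an exact gate or an aggregation has error at most $4\Delta M^3e$. For $\theta$ the error is zero. By induction, the error at the $j$th gate is at most $(8\Delta M^3)^j\eta\le1/(2M)$. The output keeps its sign. ∎

Rational approximation of the sign is due to Zolotarev and Newman (1964). It was used to remove thresholds by Beigel et al. (1995), and in composed form by Boullé et al. (2020). Meiburg (2026, Appendix O.4) uses it to remove adaptive sign tests from arithmetic computations.

**Lemma B.3.** *If an arithmetic GNN of size $S$ expresses $Q$ on $\mathcal G_\Delta$, then so does one without $\theta$, and so does one without $\div$. Both have the same number of iterations and size $O(S^3\log\Delta)$.*

*Proof.* Apply Lemma B.1 and take $\eta$ from Lemma B.2, so that $\log\log(1/\eta)=O(K)$. Perturbed divisors and inputs of $\theta$ have magnitude in $[M^{-2},M^2]$. It suffices to approximate each gate with $O(K)$ gates of the other kinds.

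*Removing $\theta$.* The function $g(x)=2x/(1+x^2)$ is odd and maps $[1/L,L]$ into $[1/L,1]$. Hence $\sqrt L\,g$ maps $[1/L,L]$ into $[L^{-1/2},L^{1/2}]$. Starting from $L=M^2$, we reach $[1/2,2]$ in $K+1$ steps, and one application of $g$ gives $[1/2,1]$. There $0\le1-g(x)\le(1-x)^2$. After $O(K)$ further applications the value is within $\eta$ of the sign of the input. An affine map turns this into $\theta$.

*Removing $\div$.* Since $a/b=ab/b^2$, it suffices to approximate $1/x$ on $[M^{-4},M^4]$ with relative error $\eta/M^4$. Start from $c=1$ and $L=M^4$, and repeat

$$c\leftarrow c\,\big(L^{1/2}+\theta(cx-1)(L^{-1/2}-L^{1/2})\big),\qquad L\leftarrow L^{1/2}.$$

This preserves $cx\in[1/L,L]$. After $K+3$ steps, $|1-cx|<1/2$. Newton's step $c\leftarrow c(2-cx)$ squares $1-cx$, so $O(K)$ further steps suffice. ∎

We return from gates to activations by the classical method of difference quotients (DasGupta & Schnitger, 1992; Leshno et al., 1993).

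**Lemma B.4.** *Suppose the identity is a $\sigma$-limit. Consider a GNN whose combination functions have $L$ layers in total, of width at most $W$, made of affine maps and gates from a fixed finite list of $\sigma$-limits. If it expresses $Q$ on $\mathcal G_\Delta$ and evaluates each gate inside its domain, then a $\sigma$-GNN with the same number of iterations and size $O(LW^2)$ expresses $Q$ on $\mathcal G_\Delta$.*

*Proof.* Replace each gate by an approximating network, and use approximate identities to equalize depths. Only finitely many values occur on $\mathcal G_\Delta$, each gate is continuous near them, and sums have at most $\Delta$ terms. The output therefore converges uniformly on $\mathcal G_\Delta$, and eventually has the correct signs. ∎

If the identity is a $\sigma$-limit, then affine combinations and compositions of $\sigma$-limits are $\sigma$-limits. By a diagonal argument, so are locally uniform limits of $\sigma$-limits that share one size bound. If $\sigma$ is smooth near $a$, then as $\delta\to0$,

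$$\frac{\sigma(a+\delta x)-\sigma(a)}{\delta}\to\sigma'(a)x,\qquad \frac{\sigma(a+\delta x)+\sigma(a-\delta x)-2\sigma(a)}{\delta^2}\to\sigma''(a)x^2. \tag{1}$$

Thus every regular activation has the identity as a limit. If it has a non-affine piece, it also has squaring, and hence multiplication. Likewise, each derivative $\sigma^{(j)}$ is a $\sigma$-limit wherever $\sigma$ is smooth.

*Proof of Theorem 3.1.* We show that, besides the identity and multiplication, either $1/x$ or $\theta$ is a $\sigma$-limit on $\mathbb R\setminus\{0\}$.

- Suppose $\sigma$ is rational and not a polynomial. A sufficiently high derivative satisfies $\sigma^{(j)}(x)\sim cx^{-p}$ at infinity, with $c\ne0$ and $p\ge1$. Then $L^p\sigma^{(j)}(Lx)/c\to x^{-p}$ as $L\to\infty$. Multiplying by $x^{p-1}$ gives $1/x$.
- Suppose $\sigma$ is full and not a rational function. Two different rational pieces meet at a point $a$, where neither has a pole, by continuity. Their $j$th derivatives at $a$ differ for some $j$. As $\delta\downarrow0$, $\sigma^{(j)}(a+\delta x)$ tends to a non-constant affine function of $\theta(x)$.
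- Suppose $\sigma$ has exponential type. Applying (1) to $\exp$ gives the identity and multiplication, and $\exp(-\exp(-Lx))\to\theta(x)$.

View the $\tau$-GNN as an arithmetic GNN, and use Lemma B.3 to remove the gate that is not available. If $\theta$ remains, add a small positive constant to its inputs, so that none is zero and no outcome changes. Apply Lemma B.4 with $L,W=O(S^3\log\Delta)$. ∎

## C A LOWER BOUND FOR SUMS

**Lemma C.1.** *Let $x_1,\dots,x_N\in\mathbb R^k$. Let $P_1,\dots,P_N:\mathbb R^k\to\mathbb R^k$ and $F:\mathbb R^k\to\mathbb R$ be polynomial maps of degree at most $D\ge1$. Suppose all coordinates and coefficients have magnitude at most $M\ge4$. Put*

$$H_{a,i}(y_1,\dots,y_k)=F\Big(P_a(x_i)+\sum_{g=1}^kP_a(y_g)\Big).$$

*Assume that, whenever $i,j_1,\dots,j_k<a\le N$,*

$$H_{a,i}(x_{j_1},\dots,x_{j_k})>2\qquad\text{and}\qquad H_{a,a}(x_{j_1},\dots,x_{j_k})<-2. \tag{2}$$

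*Then $\log N\le(k+\log D+\log\log M)^{O(1)}$, with an absolute constant in the exponent.*

*Proof.* Let $\lambda=k+\log D+\log\log M$, and call a number *moderate* if it is at most $2^{\lambda^{O(1)}}$. We must show that $N$ is moderate. Let $\nu:\mathbb R^k\to\mathbb R^R$ list the non-constant monomials of degree at most $D$. The number $R\le(D+1)^k$ is moderate.

The inequalities (2) are strict, so we may perturb the $x_i$ to make all their coordinates algebraically independent. A nonzero polynomial of degree at most $E$ then vanishes at no more than $(E+1)^k$ of them. They remain in the open ball $\mathbb B$ of radius $2kM$ about the origin.

Choose $\delta\in(0,1]$ such that moving each $y_g\in\overline{\mathbb B}$ by at most $\delta$ changes every $H_{a,i}$ by less than $1$. The relevant gradients have norm at most $(2kRM)^{O(D^2)}$, so we can take $\log(1/\delta)$ moderate.

**Step 1: cells.** We use the partition of Guth & Katz (2015), with a parameter $t$ to be fixed in Step 3. For $s=0,\dots,kt-1$, use (F4) to bisect the $2^s$ current subsets of the points by a polynomial of degree at most $\lceil k2^{s/k}\rceil$. Let $\Pi$ be the product of these polynomials and the quadratic defining $\partial\mathbb B$. Summing the geometric series gives

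$$\deg\Pi\le E:=5k^22^t.$$

A *cell* is a component of $\{\Pi\ne0\}$ inside $\mathbb B$. Each cell contains at most $2^{-kt}N$ of the points. By (F2) there are at most $O(E)^k$ cells.

For a cell $U$, let $\widehat U=\{x:\mathrm{dist}(x,U)\le\delta\}$. This set is compact and path-connected. A *chord* of $U$ is a vector $\nu(x)-\nu(x')$ with $x,x'\in\widehat U$. The *volume* of a nonempty family of cells is the largest absolute determinant of $R$ of their chords.

We claim that all volumes lie in $[2^{-J},2^J]$, for a moderate integer $J$ independent of $t$. The upper bound holds because $\widehat U$ is within distance $1$ of $\mathbb B$. For the lower bound, take $x\in U$ and the chords

$$\nu\big(x+(\delta/D)\alpha\big)-\nu(x),\qquad \alpha\in\mathbb N^k,\quad 1\le\alpha_1+\dots+\alpha_k\le D.$$

The vectors $\nu(\alpha)$ form an integer matrix. It is nonsingular, because these $\alpha$ together with $0$ are an interpolation set for degree $D$. Scaling multiplies its determinant by at least $(\delta/D)^{DR}$, and translation by $x$ acts by a unitriangular matrix. This proves the claim.

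**Step 2: close partners.** Put $\varepsilon=(4Rk^2)^{-k}/(2D)$, so that $1/\varepsilon$ is moderate. For each cell $U$, choose $R$ of its chords with maximal absolute determinant. The coordinates of $\nu(x)$ in this basis are polynomials of degree at most $D$. By Cramer's rule, each varies by at most $1$ on $\widehat U$.

Cut the range of each coordinate into $\lceil R/\varepsilon\rceil$ equal intervals. Group the points $x_i\in U$ into classes according to their positions relative to all the cuts. By (F2), the number of classes per cell is moderate. If $x_i$ and $x_a$ are in the same class, each coordinate differs by at most $\varepsilon/R$, so

$$\nu(x_a)-\nu(x_i)\in\varepsilon\,\mathrm{conv}(\text{chords of }U). \tag{3}$$

Call $i$ *good* if $x_i$ lies in a cell, denoted $U(i)$, and its class contains a larger index. Let $a(i)$ be the next such index. The number of indices that are not good is at most $E^k$ times a moderate number.

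**Step 3: sampling.** Draw $q=R(k+1)(2J+1)$ indices independently and uniformly from $\{1,\dots,N\}$. The number $q$ is moderate and independent of $t$.

Consider an ordered tuple of $k+1$ different draws with good values $i,j_1,\dots,j_k$, and put $a=a(i)$. Call the tuple *crossed* if $H_{a,i}-1$ or $H_{a,a}+1$ is a nonzero polynomial with a zero in $U(j_1)\times\dots\times U(j_k)$.

Condition on $i$. Products of cells are components of $\{\Pi(y_1)\cdots\Pi(y_k)\ne0\}\subseteq\mathbb R^{k^2}$. If $2^t\ge D^2$, then (F3) shows that a nonzero polynomial of degree at most $D^2$ has zeros in at most $O(1)^{k^2}D^2(kE)^{k^2-1}$ such products. Each product is drawn with probability at most $2^{-k^2t}$. A given tuple is therefore crossed with probability at most

$$O(k^3)^{k^2}D^2\,2^{-t}.$$

Fix $t=\lambda^{O(1)}$ so that $2^t\ge D^2$ and this probability is less than $1/(2q^{k+1})$. The number of indices that are not good is now moderate. Suppose, for a contradiction, that $N$ exceeds $2q$ times that number. By a union bound, there is a sample in which every index is good and no tuple is crossed. Fix this sample.

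**Step 4: groups of comparable extent.** Choose $R$ chords that attain the volume of the sampled cells. The at most $R$ draws supplying these chords form a *group*. Remove the group and repeat, until there are $(k+1)(2J+1)$ disjoint groups.

The successive volumes are non-increasing and lie in $[2^{-J},2^J]$. Hence there is a run of $k+1$ consecutive groups along which the volume falls by a factor of at most $2$. Let $\mathcal K$ be the convex hull of all chords of cells in this run. By Cramer's rule, each such chord has coordinates of magnitude at most $2$ in the basis chosen for any group $\Gamma$ of the run. Thus

$$\mathcal K\subseteq2R\,\mathrm{conv}(\text{chords of cells in }\Gamma). \tag{4}$$

Take a draw with the largest index $i$ in the run, and put $a=a(i)$. Let $\Gamma_1,\dots,\Gamma_k$ be the groups of the run that do not contain this draw. For any choice of $j_g\in\Gamma_g$, we have $i,j_1,\dots,j_k<a$, so (2) applies. The tuple is not crossed and cells are connected. Hence $H_{a,i}>1$ and $H_{a,a}<-1$ on $\prod_gU(j_g)$. By the choice of $\delta$,

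$$H_{a,i}>0>H_{a,a}\quad\text{on }\ \widehat U(j_1)\times\dots\times\widehat U(j_k). \tag{5}$$

**Step 5: a volume contradiction.** Write $P_a=P_a(0)+A\nu$ with $A$ linear, and put $u=P_a(x_a)-P_a(x_i)$. By (3), $u\in\varepsilon A\mathcal K$. By (5), $u\ne0$. Let $W$ be the span of $A\mathcal K$, of dimension $1\le r\le k$. Give $W$ the Euclidean norm that (F5) provides for $A\mathcal K$. Then $\|u\|\le\varepsilon$.

For $g=1,\dots,r$, we choose vectors $c_g\in W$ successively. Take a unit vector orthogonal to $c_1,\dots,c_{g-1}$. By (4), some $j_g\in\Gamma_g$ has points $x,x'\in\widehat U(j_g)$ such that $c_g=P_a(x)-P_a(x')$ has component at least $1/(2R\sqrt k)$ along this vector. Consequently

$$|\det(c_1,\dots,c_r)|\ge(2R\sqrt k)^{-k}.$$

Let $\gamma_g$ be the image under $P_a$ of a path from $x'$ to $x$ in $\widehat U(j_g)$. For $g>r$, choose any $j_g\in\Gamma_g$ and let $\gamma_g$ be constant at $P_a(x_{j_g})$. Define

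$$Z=P_a(x_i)+\gamma_1([0,1])+\dots+\gamma_k([0,1]).$$

Every difference $\gamma_g(s)-\gamma_g(0)$ lies in $A\mathcal K$. So $Z$ is a compact subset of a ball of radius $k$ in a translate of $W$. We bound its $r$-dimensional volume in two ways.

For the lower bound, let $\Lambda$ be the lattice generated by $c_1,\dots,c_r$. The map

$$(s_1,\dots,s_r)\mapsto\sum_{g\le r}\big(\gamma_g(s_g)-\gamma_g(0)\big)$$

induces a map of tori $\mathbb R^r/\mathbb Z^r\to W/\Lambda$. It is homotopic to the homeomorphism induced by $\sum_gs_gc_g$, so it has degree $\pm1$ and is onto (compare Banakh et al., 2019). Therefore

$$\mathrm{vol}(Z)\ge(2R\sqrt k)^{-k}.$$

For the upper bound, (5) gives $F(z)>0>F(z+u)$ for every $z\in Z$. On a line parallel to $u$ that meets $Z$, the polynomial $F$ is nonzero and so has at most $D$ zeros. Every point $z\in Z$ on this line has a zero between $z$ and $z+u$. The line thus meets $Z$ in length at most $D\varepsilon$. By Fubini's theorem,

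$$\mathrm{vol}(Z)\le D\varepsilon(2k)^k=\tfrac12(2Rk)^{-k}.$$

The two bounds contradict each other, so $N$ is moderate. ∎

## D PROOFS OF THE SEPARATIONS AND THE CLASSIFICATION

### D.1 Upper bounds

Put $B=\Delta^2+1$. On $\mathcal G_\Delta$, the coefficients of $r_y$, $b_y$ and $r_y^2$ are nonnegative integers less than $B$. Evaluation at $B$ therefore preserves equality and order among these polynomials.

The three constructions follow one plan. In iteration 1, each vertex $z$ reads its degree and computes $B^{\deg z}$ times its red and blue indicators. In iteration 2, each vertex $y$ receives $r_y(B)$ and $b_y(B)$ and computes an integer $f(y)$, which is set to zero unless $y$ is white. The remaining iterations only aggregate. They give $v$ the sum $\Sigma$ of $f$ over the endpoints of its at most $\Delta^T$ walks of length $T-2$.

**$Q_{\ne}$ with ReLU.** For an integer $d$, the indicator of $d\ge2^j$ is $\mathrm{ReLU}(d-2^j+1)-\mathrm{ReLU}(d-2^j)$. For a bit $c$ and $0\le x\le L$, we have $cx=\mathrm{ReLU}(x-L(1-c))$. We can thus extract the bits of $\deg z$ from the top, multiplying an accumulator by the constant $B^{2^j}$ whenever bit $j$ is set. This computes $B^{\deg z}$ in constant width and depth $O(\log\Delta)$. Take $f(y)=\mathrm{ReLU}(1-|r_y(B)-b_y(B)|)$ and output $1/2-\Sigma$.

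**$Q_{\max}$ with exponential type.** Put $C=\Delta^{2T}+1$ and $f(y)=C^{r_y(B)}-\Delta^TC^{b_y(B)}$. If $Q_{\max}$ holds, the largest positive term exceeds all the negative terms together. Otherwise either $Y(v)$ is empty, or the largest negative term is at least as large as all the positive terms together. So $\Sigma-1/2$ has the correct sign. This uses $O(1)$ exponentials and products, and Lemma B.4 applies.

**$Q_{\rm sq}$ with polynomials.** The odd polynomial $p(x)=(3x-x^3)/2$ maps $[0,1]$ into itself and satisfies $p(x)\ge x$ there. Moreover $p(x)\ge11x/8$ on $[0,1/2]$, and $1-p(x)\le\frac32(1-x)^2$ on $[0,1]$. Iterating $p$ from $x/L$ therefore approximates $\theta$ within $\eta$ on $1/4\le|x|\le L$, in constant width and depth

$$O(\log L+\log\log(1/\eta)). \tag{6}$$

Compute $B^{\deg z}$ from the bits $\theta(d-2^j+1/2)$ as above, using multiplication. Take $f(y)=(b_y(B)-r_y(B)^2)^2$ and output $1/2-\Sigma$. This arithmetic GNN has size $O(\log\Delta)$, has no division, and is $M$-conditioned with $\log M=\Delta^{O(1)}$. The inputs of $\theta$ have magnitude between $1/2$ and $O(\Delta)$. By (6) and Lemma B.2, each $\theta$ can be replaced by $O(\log\Delta)$ ring operations. Lemma B.4 gives polylogarithmic size.

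### D.2 The hard trees

Let $r_1,b_1,\dots,r_m,b_m$ be polynomials with nonnegative integer coefficients and no constant term. The tree $\mathcal T[(r_1,b_1),\dots,(r_m,b_m)]$ begins with a black path of length $T-3$ from its root $v$ to a vertex $s$. The vertex $s$ has white children $y_1,\dots,y_m$. Each $y_i$ has red and blue children, to which black leaves are attached so that $r_{y_i}=r_i$ and $b_{y_i}=b_i$. In the directed setting, all edges point away from $v$. In both settings, $Y(v)=\{y_1,\dots,y_m\}$.

**Lemma D.1.** *Fix $m$ and a GNN, possibly arithmetic, of size $k$ that satisfies (∗). Its output at the root of these trees is*

$$\Psi\Big(\sum_{i=1}^m\Phi\big(\rho(r_i)+\beta(b_i)\big)\Big).$$

*Here $\rho$ and $\beta$ are linear maps into $\mathbb R^k$. The maps $\Phi$, with values in $\mathbb R^k$, and $\Psi$ are built from additions and $O(1)$ copies of each combination function.*

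*Proof.* In the directed setting, let the *history* of a vertex be the list of all its embeddings. In the undirected setting, for a vertex at depth $j$, keep only the times up to $T-j$, since later embeddings cannot affect the output. Pad each history with zeros to dimension $k$.

In a directed tree, a history is determined by the color of the vertex and the sum of the histories of its children. In an undirected tree, we also need the embeddings of the parent up to time $T-j-1$. For a red or blue vertex, this is only the color of the parent. For $y_i$, it consists of $\xi^0(s)$ and $\xi^1(s)$, which depend only on $m$.

In both settings, the history of a red vertex of degree $c$ therefore depends only on $c$. Call it $\rho(X^c)$, define $\beta(X^c)$ likewise for blue, and extend linearly. The history of $y_i$ is a fixed function $\Phi$ of $\rho(r_i)+\beta(b_i)$. Given the sum of these histories, running the GNN on the path from $v$ to $s$ produces the output. This defines $\Psi$. ∎

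### D.3 Proof of Theorems 3.2 and 3.3

The upper bounds are in Section D.1. For the lower bounds, consider a GNN of size $S$ that satisfies (∗) and expresses the query. Convert it into an arithmetic GNN of size $k=O(S^3\log\Delta)$ with constants $w$. For Theorem 3.2, the converted GNN uses only $+,-,\times$. For Theorem 3.3, Lemma B.3 ensures that it does not use $\theta$. If $k+3>\Delta$, then $S=\Delta^{\Omega(1)}$ already, so assume $k+3\le\Delta$.

Let $n=\lfloor(\Delta-1)/2\rfloor$ and $N=2^n$. List the polynomials $\sum_{c\in I}X^c$, for $I\subseteq\{1,\dots,n\}$, as $p_1<\dots<p_N$. The trees below all belong to $\mathcal G_\Delta$. Let $i_0,\dots,i_k\le a$.

*Theorem 3.2.* Use the trees $\mathcal T[(p_a,p_{i_0}),\dots,(p_a,p_{i_k})]$. The maps $\Phi$ and $\Psi$ are polynomial. Set

$$x_i=\beta(p_i),\qquad P_a(x)=\Phi(\rho(p_a)+x),\qquad F=\Psi.$$

*Theorem 3.3.* Use the trees $\mathcal T[(p_a,0),(0,p_{i_0}),\dots,(0,p_{i_k})]$. Write $\Psi$ as a formal fraction $\Psi_1/\Psi_2$. Its denominator is nonzero on these trees, because the GNN never divides by zero. Set

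$$x_i=\Phi(\beta(p_i)),\qquad P_a(x)=x+\frac{\Phi(\rho(p_a))}{k+1},\qquad F=\Psi_1\Psi_2.$$

In both cases the query holds exactly when all the $i_j$ are less than $a$. By Lemma D.1, the number

$$F\big(P_a(x_{i_0})+\dots+P_a(x_{i_k})\big) \tag{7}$$

is positive in that case and negative otherwise. The degrees of $P_a$ and $F$ are at most $D=2^{O(k)}$.

It remains to bound the magnitudes and obtain a margin. As in Lemma B.1, the maps $\Phi$ and $\Psi$ are formal fractions of height $(2\Delta)^{O(k)}$ in their inputs and $w$. The same bound holds, as fractions in $w$, for the coordinates of $x_i$ and the coefficients of $P_a$ and $F$. Each of these polynomials has at most $(D+1)^k$ monomials, so the numbers (7) are fractions in $w$ of height $(2\Delta)^{O(k^2)}$.

Apply Lemma A.1 to all these fractions. With the new constants, the signs of (7) are unchanged, and all the nonzero quantities have magnitude in $[1/M_0,M_0]$, where $\log\log M_0=O(k^3\log\Delta)$. Multiplying $F$ by $3M_0$ gives (2), with $M=4M_0^2$. Lemma C.1 yields

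$$\lfloor(\Delta-1)/2\rfloor=\log N\le(k\log\Delta)^{O(1)}\le(S\log\Delta)^{O(1)}.$$

Hence $S=\Delta^{\Omega(1)}$. ∎

### D.4 Proof of Proposition 3.4

The upper bound is in Section D.1. For the lower bound, take $m=1$ in Lemma D.1. The output is computed from the coefficients of $(r,b)$ by $O(S)$ piecewise affine neurons. Fixing the active interval of each neuron divides the coefficient space into $2^{O(S)}$ convex sets, on each of which the output is affine.

Put $n=\lfloor\sqrt\Delta/3\rfloor$. The $2^n$ pairs $(r,r^2)$ with $r=2\sum_{c\in I}X^c$ and $I\subseteq\{1,\dots,n\}$ define trees in $\mathcal G_\Delta$ that satisfy $Q_{\rm sq}$. The midpoint of two different pairs has nonnegative integer coefficients, so it also defines a tree in $\mathcal G_\Delta$. This tree violates $Q_{\rm sq}$, because

$$\frac{r^2+r'^2}{2}-\Big(\frac{r+r'}2\Big)^2=\Big(\frac{r-r'}2\Big)^2\ne0.$$

No two of the pairs can therefore lie in the same convex set. Hence $S=\Omega(n)$. ∎

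### D.5 Proof of Theorem 3.5

We first show that $\mathrm{Eff}_T$ depends only on the type. Affine activations can be absorbed into the weights. For polynomials, use (1) and Lemma B.4. For full activations, use Theorem 3.1.

A continuous piecewise affine function is an affine combination of the identity and shifted ReLUs. Conversely, at a point $a$ where its slope changes, $(\sigma(a+\delta x)-\sigma(a))/\delta$ tends to $\alpha x+\alpha'\,\mathrm{ReLU}(x)$ as $\delta\downarrow0$, with $\alpha'\ne0$. So ReLU is a $\sigma$-limit, and Lemma B.4 applies in both directions.

The affine class is contained in the others because the identity is always a limit. The remaining inclusions follow from Theorem 3.1. Theorem 3.2 and Proposition 3.4 show that the classes of ReLU and $x^2$ are incomparable. Both therefore differ from the affine class below them and from the full class above them. Theorem 3.3 makes the last inclusion strict. ∎

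### D.6 Proof of Proposition 3.6

Evaluate the subformulas of a GC2 query using products, subtraction, and $\theta(c-N+1/2)$ for a count $c$ of neighbors. This is an $O(\Delta)$-conditioned arithmetic GNN of constant size. By (6) and Lemma B.2, its $\theta$ gates can be replaced by ring circuits of constant width and depth $O(\log\Delta)$. Lemma B.4 gives size $O(\log\Delta)$.

The lower bound uses a substitution of Minsky & Papert (1969) on the trees considered by Anonymous (2027). Take a monochromatic tree whose root has $m=\lfloor\sqrt\Delta/2\rfloor$ children, the $i$th carrying $k_i$ leaves. Each aggregation raises the degree in $k_1,\dots,k_m$ by at most one, and each layer of neurons multiplies it by at most $\deg\sigma$. The output at the root is thus a polynomial of degree $D\le2^{O(S)}$.

Substitute $k_i=(t-2i)^2$ for $t=1,\dots,2m+1$. These trees lie in $\mathcal G_\Delta$, and the query holds exactly when $t$ is odd. A polynomial in $t$ of degree at most $2D$ therefore changes sign $2m$ times. Hence $D\ge m$ and $S=\Omega(\log\Delta)$. ∎
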